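# Parameter estimation by quadratic inference functions with proportionally many irrelevant covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** A penalized quadratic inference function (QIF) keeps the scores of the covariates that it removes. We determine the effect of these scores when the number $p$ of irrelevant covariates may be proportional to the number $n$ of subjects. The cluster size and the number of relevant parameters are fixed, there are fewer scores than subjects, and smoothness, moment and rank conditions hold. The irrelevant covariates are independent of the other data and have i.i.d. symmetric sub-Gaussian entries with a bounded density. We show that the QIF converges to a population QIF with Student-type weights. When this limit has a unique nondegenerate interior minimizer, the estimator is asymptotically normal about a pseudo-true value, with an explicit variance. It can be inconsistent in a correctly specified binary model. For an identified model with $p=o(n)$ and a nonzero third-moment vector, the oracle property holds if and only if $p=o(\sqrt n)$. For identified models we also show that a leverage correction restores root-$n$ normality about the truth, admits a consistent variance estimator, and attains the oracle variance whenever $p=o(n)$.

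**Keywords** Quadratic inference function · Continuous updating · Many moment conditions · Oracle property · Repeated measurements · Student distribution

## 1 Introduction

Studies with repeated measurements often record many covariates on a moderate number of subjects. The quadratic inference function of Qu et al. (2000) handles the within-subject correlation by assigning $\kappa$ scores to each coefficient, one for each of $\kappa$ basis matrices. The scores are weighted by their inverse sample second-moment matrix, so the QIF estimator is a continuously updated estimator in the sense of Hansen et al. (1996). The number of scores can easily be a sizeable fraction of the number of subjects.

Penalized QIFs were developed by Xue et al. (2010), Cho and Qu (2013) and Wang et al. (2014). Ma et al. (2016) proposed a profile version for a model with single-index, varying coefficient and linear components, and gave an oracle theorem for a fixed number of covariates. Their proof passes from the QIF of the full model to the QIF of the selected model. This step is our starting point. Setting a coefficient to zero removes its covariate from a likelihood, but it leaves the $\kappa$ scores of that covariate in a QIF.

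The available limit theory for continuously updated estimators requires few scores relative to $n$. Newey and Windmeijer (2009), for example, obtain normality with $q$ scores when $q^3/n\to0$. Higher-order expansions show a bias driven by third moments (Newey and Smith 2004) and, for two-step estimators, a possible gain under long-tailed errors (Koenker et al. 1994). Qu and Song (2004) observed that the QIF downweights outliers.

For $q$ proportional to $n$, Bekker (1994) and Hausman et al. (2012) treat instrumental variable estimators whose projection matrix does not depend on the parameter. The closest work is that of Boot and Ligtenberg (2023). They use sign symmetry of the moment functions to test a hypothesized parameter value with the continuously updated criterion. To our knowledge, the probability limit and distribution of the estimator itself have not been found in this regime.

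In this paper we find both, for a fixed number of relevant parameters and independent irrelevant covariates. The responses need not be symmetric. The extra scores multiply the relevant scores of each subject by a weight of the kind that appears in Student's $t$ likelihood. We deduce a sharp growth condition for the oracle property, and we show that dividing out the weights gives valid inference.

Section 2 describes the model. Section 3 gives the limit of the QIF and the distribution of its minimizer. Section 4 treats penalized and corrected estimators. Section 5 contains examples and Sect. 6 a discussion. Conditions and proofs are in the Appendix.

## 2 A marginal model with many irrelevant covariates

For subject $i=1,\dots,n$, let $O_i$ collect the response $Y_i\in\mathbb R^m$ and the relevant covariates. Let $Z_i$ be the $m\times p$ matrix of irrelevant covariates. The marginal mean $\mu_i$ is related by a known link to the predictor

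$$\eta(O_i,\theta)+Z_i\zeta,\qquad \theta\in\Theta\subset\mathbb R^d,\quad \zeta\in\mathbb R^p,$$

where $\eta$ involves only the covariates in $O_i$, and the true $\zeta$ is zero. The model of Ma et al. (2016) has this form once its unknown functions are expanded in a fixed smooth basis. Throughout, $m$, $d$ and $\kappa$ are fixed, $p\ge1$, and

$$\gamma_n=p/n\to\gamma\in[0,1/\kappa).$$

Let $\Upsilon_i$ and $\Delta_i$ be the diagonal matrices of working variances and derivatives of the inverse link. Given basis matrices $M_1,\dots,M_\kappa$, let $A_i$ be the $m\times\kappa$ matrix with columns $\Delta_i\Upsilon_i^{-1/2}M_k\Upsilon_i^{-1/2}(Y_i-\mu_i)$. With $D_i=\partial\eta(O_i,\theta)/\partial\theta^{\mathrm T}$, the extended score is

$$g_i=(f_i^{\mathrm T},x_i^{\mathrm T})^{\mathrm T},\qquad f_i=\operatorname{vec}(D_i^{\mathrm T}A_i),\qquad x_i=\operatorname{vec}(Z_i^{\mathrm T}A_i), \tag{1}$$

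with redundant coordinates of $f_i$ removed. Let $P$ be the projection onto the column space of the matrix with rows $g_i^{\mathrm T}$. The QIF is

$$Q_n(\theta,\zeta)=\Big(\sum_ig_i\Big)^{\mathrm T}\Big(\sum_ig_ig_i^{\mathrm T}\Big)^{-1}\sum_ig_i=\mathbf 1^{\mathrm T}P\mathbf 1 .$$

We omit $\zeta$ when it is zero, and let $\widehat\theta$ minimize $Q_n(\theta)$ over $\Theta$.

We call the model *identified* if $Ef$ vanishes only at the true value $\theta_0$, which is interior to $\Theta$, and $G=E\,\partial f(\theta_0)/\partial\theta^{\mathrm T}$ has full column rank. The oracle QIF estimator uses the scores $f_i$ alone. Its asymptotic variance is

$$\Sigma_0=(G^{\mathrm T}V_0^{-1}G)^{-1},\qquad V_0=E(ff^{\mathrm T})\ \text{at }\theta_0 .$$

Theorems 1, 2 and 4 use only that $f_i$ and $A_i$ are smooth functions of $(O_i,\theta)$. Their criteria are unchanged by nonsingular linear transformations of the scores. They therefore also apply when $Z_i$ is replaced by $\Gamma^{1/2}Z_i\Omega^{1/2}$, for a fixed positive definite $\Gamma$ and any positive definite $\Omega$.

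For the same reason they cover Gaussian instruments on which the other data depend through a fixed number of linear combinations, with a joint law that does not depend on $n$. A rotation moves the scores of those combinations into $f_i$, and the estimators do not need to know the rotation. With $m=\kappa=1$, this includes heteroscedastic instrumental variable models with many individually weak instruments.

## 3 Parameter estimates

### 3.1 The limit of the QIF

Put $S=A^{\mathrm T}A$. By Lemma 1, for each $\theta$ there is a unique positive definite $\kappa\times\kappa$ matrix $B$ such that

$$E(wS)=B^{-1},\qquad w=\frac1{1+\gamma\operatorname{tr}(BS)} . \tag{2}$$

Multiplying by $\gamma B$ and taking traces gives $Ew=1-\kappa\gamma$. Define

$$b_\gamma=E(wf),\qquad V_\gamma=E(wff^{\mathrm T}),\qquad L_\gamma(\theta)=\kappa\gamma+b_\gamma^{\mathrm T}V_\gamma^{-1}b_\gamma .$$

**Theorem 1** *Under conditions (C1)–(C3) in the Appendix, for every $\epsilon>0$,*

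$$\sup_{\theta\in\Theta}|n^{-1}Q_n(\theta)-L_{\gamma_n}(\theta)|=O_p(n^{-1/2+\epsilon}).$$

*Moreover, $Q_n/n$ and its first two derivatives converge to those of $L_\gamma$, uniformly in probability. In particular, the distance from $\widehat\theta$ to the set of minimizers of $L_\gamma$ tends to zero in probability.*

Thus the QIF fits the equations $E(wf)=0$ in place of $Ef=0$. In a linear model with working independence, $A$ is the residual vector $r=Y-D\theta$. For $\gamma>0$ and $\tau=\gamma B$, Eq. (2) and $b_\gamma=0$ become

$$E\frac{\tau|r|^2}{1+\tau|r|^2}=\gamma,\qquad E\frac{D^{\mathrm T}r}{1+\tau|r|^2}=0 .$$

These are the population likelihood equations for scale and regression under a spherical $m$-variate $t$ law with $m(1/\gamma-1)$ degrees of freedom.

### 3.2 The limiting distribution

Write $\langle U,U'\rangle=\operatorname{tr}(U^{\mathrm T}U')$, and let a tilde denote evaluation at a second point $\widetilde\theta$. Put $S^\times=A^{\mathrm T}\widetilde A$, and define an operator on $\kappa\times\kappa$ matrices by

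$$\mathcal L_{\theta,\widetilde\theta}\,U=B^{-1}U\widetilde B^{-1}-\gamma E\{w\widetilde wS^\times\langle S^\times,U\rangle\}.$$

It is self-adjoint and, by Lemma 1, positive definite. For a scalar function $\phi(O,\theta)$, let

$$\ell[\phi]=w\phi+\gamma\big\langle\mathcal L_{\theta,\theta}^{-1}E(w^2\phi S),\,wS-B^{-1}\big\rangle,$$

$$K[\phi](\theta,\widetilde\theta)=\gamma\big\langle J,\mathcal L_{\theta,\widetilde\theta}^{-1}J\big\rangle,\qquad J=E(w\widetilde w\phi\widetilde\phi S^\times).$$

Finally, put $y=1-b_\gamma^{\mathrm T}V_\gamma^{-1}f$.

**Theorem 2** *Assume (C1)–(C3). Suppose that $L_\gamma$ has a unique minimizer $\theta_\gamma$, interior to $\Theta$, with positive definite Hessian $H$. Then $L_{\gamma_n}$ has a unique minimizer $\theta_{\gamma_n}$ for large $n$, and*

$$\sqrt n(\widehat\theta-\theta_{\gamma_n})\to\mathcal N\big(0,H^{-1}(\Omega_1+\Omega_2)H^{-1}\big),$$

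*where, at $\theta=\widetilde\theta=\theta_\gamma$,*

$$\Omega_1=\operatorname{Var}\big(\nabla_\theta\,\ell[y^2]\big),\qquad \Omega_2=2\,\frac{\partial^2K[y]}{\partial\theta\,\partial\widetilde\theta^{\mathrm T}} .$$

The term $\Omega_1$ comes from sampling the $O_i$, and $\Omega_2$ from the irrelevant covariates. The theorem does not require $b_\gamma(\theta_\gamma)=0$. This matters for skewed responses, because the weighted equations may be overidentified and have no solution.

## 4 Penalized and corrected QIF estimation

### 4.1 Penalized estimators

With the SCAD penalty $p_\lambda$ of Fan and Li (2001), consider

$$\tfrac12Q_n(\theta,\zeta)+n\sum_{j=1}^pp_{\lambda_n}(|\zeta_j|). \tag{3}$$

If $\lambda_n\to0$, penalizing coordinates of $\theta$ as well changes nothing near a point where those coordinates are nonzero. We say that the *oracle property* holds if (3) has local minimizers $(\check\theta,\check\zeta)$ with $\Pr(\check\zeta=0)\to1$ and $\sqrt n(\check\theta-\theta_0)\to\mathcal N(0,\Sigma_0)$. At $\theta_0$, define the third-moment vector

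$$\delta=\Sigma_0G^{\mathrm T}V_0^{-1}E\big[f\operatorname{tr}\{(ES)^{-1}S\}\big].$$

**Theorem 3** *Assume (C1)–(C4) and that the model is identified. Let $\lambda_n\to0$ and $\lambda_n\ge n^{-1/2+c}$ for some $c>0$.*

1. *With probability tending to one, $(\widehat\theta,0)$ is a local minimizer of (3).*
2. *If $p=o(n)$, then $\sqrt n(\widehat\theta-\theta_{\gamma_n})\to\mathcal N(0,\Sigma_0)$ and $\theta_{\gamma_n}=\theta_0+(p/n)\{\delta+o(1)\}$. If also $\delta\ne0$, the oracle property holds if and only if $p=o(\sqrt n)$.*
3. *If $\gamma>0$ and $\nabla L_\gamma(\theta_0)\ne0$, then $\theta_0$ has a fixed neighborhood that, with probability tending to one, contains no $\theta$ for which $(\theta,0)$ is a local minimizer of (3). If $\delta\neq0$, the gradient condition holds for all sufficiently small $\gamma>0$.*

In the third case, no local minimizer both selects the correct model and estimates it consistently.

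### 4.2 A leverage-corrected estimator

When the relevant scores can be singled out, one may refit with those alone. The following correction does not require this. For $i\ne j$, put

$$k_{ij}(\theta)=\frac{P_{ij}}{(1-P_{ii})(1-P_{jj})},\qquad Q_n^c(\theta)=\sum_{i\ne j}k_{ij}(\theta),$$

and let $\widehat\theta^c$ minimize $Q_n^c$ over $\Theta$. Deleting diagonal terms and rescaling by leverages are devices from jackknife instrumental variables (Angrist et al. 1999; Hausman et al. 2012). As we recall, a jackknifed continuously updated criterion was suggested in a working version of the latter paper. Our contribution is the limit theory in the present regime.

With $r_i=\sum_{j\ne i}\nabla k_{ij}$ and everything evaluated at $\widehat\theta^c$, define $\widehat H=n^{-1}\nabla^2Q_n^c$ and

$$\widehat\Omega=\frac1n\Big\{4\sum_ir_ir_i^{\mathrm T}+4\sum_{i\ne j}P_{ij}k_{ij}r_ir_j^{\mathrm T}-2\sum_{i\ne j}\nabla k_{ij}\nabla k_{ij}^{\mathrm T}\Big\}.$$

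Also put $y^c=1/w-(Ef)^{\mathrm T}V_\gamma^{-1}f$.

**Theorem 4** *Assume (C1)–(C3) and that the model is identified. Then*

$$\sqrt n(\widehat\theta^c-\theta_0)\to\mathcal N(0,H_c^{-1}\Omega_cH_c^{-1}),$$

*where, at $\theta=\widetilde\theta=\theta_0$,*

$$H_c=2G^{\mathrm T}V_\gamma^{-1}G,\qquad \Omega_c=4G^{\mathrm T}V_\gamma^{-1}V_0V_\gamma^{-1}G+2\,\frac{\partial^2K[y^c]}{\partial\theta\,\partial\widetilde\theta^{\mathrm T}} .$$

*Moreover, $\widehat H\to H_c$ and $\widehat\Omega\to\Omega_c$ in probability. If $p=o(n)$, the limiting variance is $\Sigma_0$.*

Wald inference based on $\widehat\theta^c$ is therefore asymptotically valid whatever the skewness of the responses.

## 5 Examples

### 5.1 Binary responses

*Example 1* Let $m=\kappa=1$, let $Y$ be Bernoulli with mean $\mu_0$, and take $\theta=\mu$ and $f=A=Y-\mu$. Suppose that $0<\gamma<\min(\mu_0,1-\mu_0)$. Write $w_1$ and $w_0$ for the weights at $Y=1$ and $Y=0$. The equations $Ew=1-\gamma$ and $b_\gamma=0$ are equivalent to

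$$\mu_0w_1=(1-\gamma)\mu,\qquad (1-\mu_0)w_0=(1-\gamma)(1-\mu).$$

The weights must also satisfy $(w_1^{-1}-1)/(1-\mu)^2=(w_0^{-1}-1)/\mu^2$. The unique solution is

$$\mu_\gamma=\frac{\mu_0-\gamma}{1-2\gamma},$$

the $t$ location functional of a two-point law (see Dudley et al. 2009). By Theorem 1, $\widehat\mu\to\mu_\gamma$ whenever $\Theta\subset(0,1)$ contains it. With a prevalence of $0.2$ and ten subjects per irrelevant covariate, the limit is $0.125$.

In logistic regression with $m=\kappa=1$ and $\eta=D\theta_0$, we have $G=-V_0$ and

$$\theta_0^{\mathrm T}V_0\delta=\frac{E\{\eta\,\mu(1-\mu)(2\mu-1)\}}{E\{\mu(1-\mu)\}} .$$

This is positive unless $\theta_0=0$, so the threshold in Theorem 3 applies at every nonzero coefficient vector.

*Example 2* Consider paired binary responses, such as the two eyes in the retinopathy data of Ma et al. (2016). Let them have common mean $\mu_0$ and correlation $\rho\in[0,1)$, and let $\Theta$ exclude $1/2$. The exchangeable basis is equivalent to the projections on $(1,1)$ and $(1,-1)$. Hence we may take $f=u=Y_1+Y_2-2\mu$ and $S=\operatorname{diag}\{u^2,(Y_1-Y_2)^2\}/2$. The rank condition in (C3) is $\Pr(Y_1\ne Y_2)>2\gamma$. Since $G=-2$ and $Eu^3/Eu^2=(1-2\mu_0)(1+3\rho)/(1+\rho)$,

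$$\delta=(2\mu_0-1)\,\frac{1+2\rho}{1+\rho}.$$

The first-order bias points away from $1/2$ and grows with the correlation.

### 5.2 Symmetric errors

*Example 3* Let $m=\kappa=1$, $\gamma>0$ and $Y=D\theta_0+e$. Suppose that $e$ is independent of $D$ and has a symmetric unimodal density. For $\tau>0$, the mean of $(e-t)/\{1+\tau(e-t)^2\}$ has the sign of $-t$. Hence $\theta_0$ is the only zero of $b_\gamma$, and $\widehat\theta$ is consistent.

Let $w=1/(1+\tau e^2)$, with $\tau$ determined by $Ew=1-\gamma$, and put

$$e_1=E\{w(2w-1)\},\quad e_2=E\{w^2(2w^2-2w+1)\},\quad e_3=E\{w(1-w)(2w-1)\}.$$

Writing the error law as a mixture of centered uniform laws shows that $e_1>0$.

With $\psi=\sqrt\tau\,rw$, where $r$ is the residual, the kernel reduces to

$$K[y]=\frac{\{E(\psi\widetilde\psi y\widetilde y)\}^2}{\gamma-E\{(1-w)(1-\widetilde w)\}} .$$

Differentiate at $\theta_0$ along a direction $u$ for which $x=Du$ has $Ex^2=1$. By symmetry $\dot\tau=0$, so

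$$\dot y=e_1\tau xe/\gamma,\qquad\dot\psi=-\sqrt\tau\,xw(2w-1),\qquad\dot w=2\tau xew^2.$$

In this direction $H=2e_1^2\tau/\gamma$, $\Omega_1=4E(w^2\dot y^2)$ and $\Omega_2=4E(\dot\psi+\psi\dot y)^2+2E\dot w^2$. Theorem 2 gives the asymptotic variance $v(\gamma)\{E(D^{\mathrm T}D)\}^{-1}$, with

$$v(\gamma)=\frac{\gamma(e_1^2+\gamma e_2-2e_1e_3)}{\tau e_1^4}.$$

If $\sigma^2=Ee^2$, then $v(\gamma)=\sigma^2\{1+(5-Ee^4/\sigma^4)\gamma+O(\gamma^2)\}$. For small $\gamma$, irrelevant scores raise the variance under normal errors. They bring it below that of least squares when the kurtosis exceeds five. This is an exact counterpart of the effect described by Koenker et al. (1994).

## 6 Discussion

Scores that carry no information about a parameter can still change what a QIF estimates, because they change the leverage of each subject. The resulting weights produce robustness under symmetric long-tailed errors and bias under skewed ones.

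Our results concern the joint QIF with a fixed number of relevant parameters. They do not cover a growing spline basis or the two-stage profile criterion. Irrelevant covariates that depend on the other data are covered only through the reductions in Sect. 2. We make no optimality claim for $\widehat\theta^c$ when $\gamma>0$.

## Appendix

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbb P_n$ for the sample mean. Following Erdős et al. (2013), $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, means that $\Pr(|\xi|>n^\epsilon a_n)\le n^{-C}$ for all $\epsilon,C>0$ and all large $n$, uniformly in indices and parameters. An event holds *with high probability* if its complement has probability $O(n^{-C})$ for every $C$.

All quantities below are, with high probability, Lipschitz in their finite-dimensional parameters with polynomially bounded constants. A union bound over a grid therefore puts suprema inside any $\prec$ bound.

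We use four standard facts.

- **(F1)** A centered quadratic form with matrix $W$ in independent, centered, uniformly sub-Gaussian variables is $O_\prec(\|W\|_F)$ (Rudelson and Vershynin 2013). A polynomial of bounded degree in independent signs is $O_\prec$ of its $L_2$ norm, by hypercontractivity.
- **(F2)** A linear combination, with unit coefficient vector, of independent variables with densities at most $C$ has density at most $\sqrt2C$ (Rudelson and Vershynin 2015).
- **(F3)** Let $s$ be a vector of $n$ independent uniform signs. Let $C_n$ be symmetric with zero diagonal, $\|C_n\|=o(\sqrt n)$ and $2\|C_n\|_F^2/n\to\sigma^2$. Then $n^{-1/2}s^{\mathrm T}C_ns\to\mathcal N(0,\sigma^2)$ (de Jong 1987).
- **(F4)** Suppose that a function on a box is $O_\prec(a_n)$, with $a_n\le1$, and that its third derivatives are $O_\prec(1)$. Then its first and second derivatives are $O_\prec(a_n^{2/3})$ and $O_\prec(a_n^{1/3})$. This follows from finite differences with step of order $a_n^{1/3}$.

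### Regularity conditions

- **(C1)** The pairs $(O_i,Z_i)$ are i.i.d., and the law of $O_i$ does not depend on $n$. The matrix $Z_i$ is independent of $O_i$. Its entries are i.i.d. from a fixed symmetric sub-Gaussian law with variance one and bounded density.
- **(C2)** $\Theta$ is a compact box with nonempty interior. At $\zeta=0$, $f$ and $A$ are three times continuously differentiable in $\theta$. They and these derivatives are bounded by an envelope with finite moments of all orders.
- **(C3)** For every $\theta\in\Theta$, $E(ff^{\mathrm T})$ is nonsingular and $\Pr(\operatorname{rank}A=\kappa)>\kappa\gamma$.
- **(C4)** The functions $f$ and $A$ are continuously differentiable in $\theta$ and the offset $Z\zeta\in\mathbb R^m$. Their offset derivatives at zero, and the Lipschitz constants of these in $\theta$, have an envelope with finite moments of all orders.

By (C3), Fatou's lemma and compactness, there is $\epsilon_0>0$ such that

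$$\Pr(\epsilon_0I\le S\le\epsilon_0^{-1}I)\ge\kappa\gamma+3\epsilon_0\quad\text{for all }\theta. \tag{4}$$

We call $\phi(O,\theta)$ *regular* if it satisfies the bounds in (C2). It may depend on $n$, provided that the envelope does not.

### Proofs of Theorems 1 and 2

We first prove three lemmas. Equation (2) is a matrix version of the scatter equation of Kent and Tyler (1991), and we use the geodesic convexity familiar from that literature.

**Lemma 1** *For every $\theta\in\Theta$ and $t\in[0,\gamma+\epsilon_0/\kappa]$, Eq. (2) with $t$ in place of $\gamma$ has a unique positive definite solution $B$. It is $C^3$ in $(t,\theta)$, and the operators $\mathcal L_{\theta,\widetilde\theta}$ are uniformly positive definite. Put $\Psi(B')=B'^{-1}-E[S/\{1+t\operatorname{tr}(B'S)\}]$. On any compact set of positive definite matrices,*

$$\|\Psi(B')\|\ge c\|B'-B\|, \tag{5}$$

*with $c>0$ independent of $(t,\theta)$.*

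*Proof* For $t=0$, $B=(ES)^{-1}$. For $t>0$, the solutions are the critical points of

$$\Phi(B)=t^{-1}E\log\{1+t\operatorname{tr}(BS)\}-\log\det B.$$

By (4), the first term is at least $c_1\log(1+t\epsilon_0\operatorname{tr}B)$ with $c_1>\kappa$. Hence $\Phi\to\infty$ when an eigenvalue of $B$ tends to zero or infinity, and a minimizer exists.

Any two positive definite matrices lie on a curve $x\mapsto B^{1/2}e^{xU}B^{1/2}$ with $U$ symmetric. Along it $\log\det$ is linear, and the integrand has the form $\log(1+\sum_kc_ke^{xu_k})$ with $c_k\ge0$. This is convex, and strictly convex when $S$ is nonsingular and $U\ne0$. The critical point is therefore unique.

Next write $U=B^{1/2}W\widetilde B^{1/2}$. Then $\langle S^\times,U\rangle=\langle AB^{1/2}W,\widetilde A\widetilde B^{1/2}\rangle$. We also have $t\widetilde w\|\widetilde A\widetilde B^{1/2}\|_F^2=1-\widetilde w$ and $E(w\|AB^{1/2}W\|_F^2)=\|W\|_F^2$. The Cauchy–Schwarz inequality gives

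$$\langle U,\mathcal L_{\theta,\widetilde\theta}U\rangle\ge E\big(w\widetilde w\|AB^{1/2}W\|_F^2\big)>0\qquad(U\neq0).$$

The derivative of $\Psi$ at $B$ is $-\mathcal L_{\theta,\theta}$. The implicit function theorem, one-sided at $t=0$, gives smoothness. Compactness gives uniform positivity and, together with uniqueness, (5). □

Let $F$ and $X$ have rows $f_i^{\mathrm T}$ and $x_i^{\mathrm T}$. Put $R=(X^{\mathrm T}X)^{-1}$ and $N=I-XRX^{\mathrm T}$. Let $R_i$ and $R_{ij}$ be defined as $R$ with the indicated rows deleted.

**Lemma 2** *With high probability, $R$, $R_i$ and $R_{ij}$ have norm at most $C/n$ for all $i,j,\theta$. The first three derivatives of $N$ have norm $O_\prec(1)$.*

*Proof* The stacked $nm\times p$ matrix of the $Z_i$ has norm $O(\sqrt n)$ with high probability. Each of the $\kappa$ blocks of $X$ is this matrix multiplied on the left by a block diagonal matrix built from the $A_i$. Thus $X$ and its first three derivatives have norm $O_\prec(\sqrt n)$.

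Fix $\theta$ and the deleted rows. By (4), except with exponentially small probability, $n_1=\lceil(\kappa\gamma+2\epsilon_0)n\rceil$ of the remaining subjects satisfy $\epsilon_0I\le S_i\le\epsilon_0^{-1}I$. Condition on the $O_i$, and let $X_1$ consist of these rows. They are independent and uniformly sub-Gaussian, so $\|X_1\|\le C_1\sqrt n$ except with exponentially small probability.

For a unit vector $u$, the entries of $X_1u$ are independent and have bounded densities by (F2). Hence $\Pr(|X_1u|\le2t\sqrt n)\le(C_2t)^{n_1}$. The sphere has a $(t/C_1)$-net with at most $(3C_1/t)^{\kappa p}$ points, and $n_1-\kappa p\ge\epsilon_0n$ for large $n$. For small fixed $t$, the least singular value of $X_1$ therefore exceeds $t\sqrt n$ except with exponentially small probability.

A grid in $\theta$ gives the first claim. The second follows by differentiating $XRX^{\mathrm T}$. □

From now on $B$, $w$, $V$, $y$, $\mathcal L$, $\ell$ and $K$ are evaluated at $\gamma_n$. By Lemma 1, $w$, $1/w$, $y$ and $\ell[y^2]$ are regular. For $\kappa=1$, the first approximation below is familiar from elliptical random matrices (El Karoui 2010).

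**Lemma 3** *Let $\phi$ be regular.*

(a) *$N_{ii}-w_i\prec n^{-1/2}$, $1/N_{ii}\prec1$, and $N_{ij}\prec n^{-1/2}$ for $i\ne j$.*

(b) *Along any deterministic sequence of values of $\theta$, and for every $\epsilon>0$,*
$$n^{-1}\sum_iN_{ii}\phi_i=\mathbb P_n\ell[\phi]+O_p(n^{-1+\epsilon}).$$

(c) *$n^{-1}\sum_{i\ne j}\phi_i\widetilde\phi_iN_{ij}\widetilde N_{ij}\phi_j\widetilde\phi_j-K[\phi](\theta,\widetilde\theta)\prec n^{-1/2}$.*

*Proof* For a $\kappa p\times\kappa p$ matrix $W$, let $\operatorname{Tr}_pW$ be the $\kappa\times\kappa$ matrix of traces of its $p\times p$ blocks. We have $E(x_i\widetilde x_i^{\mathrm T}\mid O_i)=S_i^\times\otimes I_p$. If $W$ does not involve $Z_i$, (F1) gives

$$x_i^{\mathrm T}W\widetilde x_i-\langle S_i^\times,\operatorname{Tr}_pW\rangle\prec\|W\|_F,\qquad \operatorname{Tr}_p(x_i\widetilde x_i^{\mathrm T}W)-S_i^\times\operatorname{Tr}_pW\prec\|W\|_F. \tag{6}$$

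The Sherman–Morrison formula gives

$$N_{ii}=(1+x_i^{\mathrm T}R_ix_i)^{-1},\qquad Rx_i=N_{ii}R_ix_i,\qquad R=R_i-N_{ii}R_ix_ix_i^{\mathrm T}R_i. \tag{7}$$

(a) Put $T=\operatorname{Tr}_pR$ and $\mathcal E_i=\operatorname{Tr}_p(x_ix_i^{\mathrm T}R_i)-S_i\operatorname{Tr}_pR_i$. Then $\mathcal E_i\prec n^{-1/2}$. Since $R_i-R$ has rank at most one, $\operatorname{Tr}_pR_i-T\prec n^{-1}$. From (7) and $\sum_ix_ix_i^{\mathrm T}R=I$, we obtain

$$\begin{aligned}
1/N_{ii}&=1+\langle S_i,T\rangle+\operatorname{tr}\mathcal E_i+O_\prec(n^{-1}),\\
\gamma_nI&=n^{-1}\sum_iN_{ii}(S_iT+\mathcal E_i)+O_\prec(n^{-1}).
\end{aligned} \tag{8}$$

With high probability $T/\gamma_n$ lies in a fixed compact set of positive definite matrices. The upper bound is Lemma 2. For the lower bound, Jensen's inequality gives $T/\gamma_n\ge(np/\|X\|_F^2)I$, and $\|X\|_F^2/(np)$ is a sample mean of variables with bounded moments.

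Sample means in (8) differ from expectations by $O_\prec(n^{-1/2})$, uniformly over that compact set. Hence $\gamma_n\Psi(T/\gamma_n)\prec n^{-1/2}$, and (5) yields

$$U_n:=T-\gamma_nB\prec n^{-1/2}.$$

The first two claims now follow from (8). The third follows from $N_{ij}=-N_{ii}x_i^{\mathrm T}R_ix_j$, since $x_i^{\mathrm T}R_ix_j$ is linear in $Z_i$ and $|R_ix_j|\prec n^{-1/2}$.

(b) We first show that, for regular $\chi$,

$$n^{-1}\sum_i\chi_i\mathcal E_i=O_p(n^{-1+\epsilon}). \tag{9}$$

For this step, add the identity to each Gram matrix before inverting it. This changes $\mathcal E_i$ by $O_\prec(n^{-1})$. It also makes all moments polynomially bounded, so that $\prec$ bounds imply moment bounds.

Let $\varepsilon_i$ be a fixed entry of $\mathcal E_i$, and let $\varepsilon_i^{(j)}$ be the same entry with row $j$ also deleted. Both have mean zero over $Z_i$, and the second does not involve $Z_j$. Thus, for $i\ne j$,

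$$E(\chi_i\chi_j\varepsilon_i\varepsilon_j)=E\{\chi_i\chi_j(\varepsilon_i-\varepsilon_i^{(j)})(\varepsilon_j-\varepsilon_j^{(i)})\}.$$

Each difference is $O_\prec(n^{-1})$ by (6), because $\|R_i-R_{ij}\|_F\prec n^{-1}$. Hence $E(\sum_i\chi_i\varepsilon_i)^2=O(n^\epsilon)$, which proves (9).

Expanding the first line of (8) gives

$$N_{ii}=w_i-w_i^2\{\langle S_i,U_n\rangle+\operatorname{tr}\mathcal E_i\}+O_\prec(n^{-1}). \tag{10}$$

Insert this in the second line, use (9), and multiply on the right by $B^{-1}$. The result is

$$\mathcal L_{\theta,\theta}U_n=-\gamma_n\{\mathbb P_n(wS)-B^{-1}\}+O_p(n^{-1+\epsilon}).$$

By (9) and (10), $n^{-1}\sum_iN_{ii}\phi_i=\mathbb P_n(w\phi)-\langle E(w^2\phi S),U_n\rangle+O_p(n^{-1+\epsilon})$. Substituting for $U_n$ proves (b).

(c) Identify a $\kappa\times\kappa$ matrix $U$ with $U\otimes I_p$, and put $\mathcal T(U)=n\operatorname{Tr}_p(RU\widetilde R)$. By (7),

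$$U\widetilde R=\sum_ix_ix_i^{\mathrm T}RU\widetilde R=\sum_iN_{ii}\big\{x_ix_i^{\mathrm T}R_iU\widetilde R_i-\widetilde N_{ii}(x_i^{\mathrm T}R_iU\widetilde R_i\widetilde x_i)\,x_i\widetilde x_i^{\mathrm T}\widetilde R_i\big\}.$$

Apply $\operatorname{Tr}_p$, and use (6) and (a). For bounded $U$, each summand incurs an error $O_\prec(n^{-3/2})$. We obtain

$$\gamma_nU\widetilde B=B^{-1}\mathcal T(U)-\gamma_nE\{w\widetilde wS^\times\langle S^\times,\mathcal T(U)\rangle\}\widetilde B+O_\prec(n^{-1/2}).$$

Hence $\mathcal T=\gamma_n\mathcal L_{\theta,\widetilde\theta}^{-1}+O_\prec(n^{-1/2})$.

Let $\chi=\phi\widetilde\phi$ and $W=R(\sum_j\chi_jx_j\widetilde x_j^{\mathrm T})\widetilde R$. By (6) and (7),

$$\langle U,\operatorname{Tr}_pW\rangle=\sum_j\chi_jN_{jj}\widetilde N_{jj}\,x_j^{\mathrm T}R_jU\widetilde R_j\widetilde x_j=\langle J,\mathcal T(U)\rangle+O_\prec(n^{-1/2}).$$

Let $W_i$ be $W$ with subject $i$ deleted. Both have norm $O_\prec(n^{-1})$, and their difference has rank at most three. Therefore

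$$\sum_{j\ne i}\chi_jN_{ij}\widetilde N_{ij}=N_{ii}\widetilde N_{ii}\,x_i^{\mathrm T}W_i\widetilde x_i=w_i\widetilde w_i\langle J,\mathcal T(S_i^\times)\rangle+O_\prec(n^{-1/2}).$$

Multiplying by $\chi_i$ and averaging proves (c). □

We now randomize signs. Boot and Ligtenberg (2023) do this for the moment functions; here only the irrelevant covariates are reflected. By (C1), we may write $Z_i=s_iZ_i^0$, where the $s_i$ are independent uniform signs, independent of $\mathcal G=\sigma(O_i,Z_i^0:i\le n)$. Then $N_{ij}=s_is_jN_{ij}^0$, with $N^0$ measurable with respect to $\mathcal G$.

If $u$ and $u'$ are $\mathcal G$-measurable vectors with entries $O_\prec(1)$, (F1) gives

$$u^{\mathrm T}Nu'=\sum_iN_{ii}u_iu_i'+O_\prec(\sqrt n). \tag{11}$$

*Proof of Theorem 1* By (11) and Lemma 3(a), regular $\phi$ and $\chi$ satisfy

$$n^{-1}\phi^{\mathrm T}N\chi=E(w\phi\chi)+O_\prec(n^{-1/2}). \tag{12}$$

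In particular, $n^{-1}F^{\mathrm T}NF$ is uniformly positive definite with high probability. On that event,

$$P=I-N+\Pi,\qquad\Pi=NF(F^{\mathrm T}NF)^{-1}F^{\mathrm T}N. \tag{13}$$

Equations (12) and (13) give $Q_n/n-L_{\gamma_n}\prec n^{-1/2}$. By Lemma 2, the first three derivatives of $P$ have norm $O_\prec(1)$. Convergence of the derivatives follows from (F4) and the smoothness of $L_t(\theta)$ in $(t,\theta)$. The last claim follows from uniform convergence on the compact set $\Theta$. □

*Proof of Theorem 2* Since $L_{\gamma_n}\to L_\gamma$ in $C^2$, the minimizer $\theta_{\gamma_n}$ is eventually unique and tends to $\theta_\gamma$. By Theorem 1 and Taylor's formula,

$$\sqrt n(\widehat\theta-\theta_{\gamma_n})=-\{H+o_p(1)\}^{-1}n^{-1/2}\nabla Q_n(\theta_{\gamma_n}). \tag{14}$$

The vectors $\mathbf 1$ and $y$ differ by an element of the column space of $F$. Hence $n-Q_n=y^{\mathrm T}Ny-y^{\mathrm T}\Pi y$. Because $E(wfy)=0$, Eq. (12) gives $y^{\mathrm T}\Pi y\prec1$.

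Let $C(\theta)$ have zero diagonal and off-diagonal entries $y_iN_{ij}^0y_j$. By Lemma 3(b), at deterministic points,

$$1-n^{-1}Q_n(\theta)=\mathbb P_n\ell[y^2]+n^{-1}s^{\mathrm T}C(\theta)s+O_p(n^{-1+\epsilon}).$$

The third derivatives of the remainder are $O_\prec(1)$, because this is true of every other term. Central differences at $\theta_{\gamma_n}$, with step $n^{-1/3}$, show that its gradient there is $O_p(n^{-2/3+\epsilon})$. For a fixed direction $u$, with a dot denoting the derivative along $u$,

$$-n^{-1/2}\dot Q_n=\sqrt n\,\mathbb P_n\dot\ell[y^2]+n^{-1/2}s^{\mathrm T}\dot Cs+o_p(1). \tag{15}$$

Since $E\ell[y^2]=1-L_{\gamma_n}$, the first term is centered. It converges to $\mathcal N(0,u^{\mathrm T}\Omega_1u)$ by Lyapunov's theorem.

By Lemma 3(c), $n^{-1}\langle C(\theta),C(\widetilde\theta)\rangle-K[y]\prec n^{-1/2}$. Its third derivatives are $O_\prec(1)$. Fact (F4) on $\Theta\times\Theta$ gives $2\|\dot C\|_F^2/n\to u^{\mathrm T}\Omega_2u$ in probability. Also $\|\dot C\|\prec1$. By (F3), the conditional law of the second term given $\mathcal G$ converges in probability to $\mathcal N(0,u^{\mathrm T}\Omega_2u)$.

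The first term is $\mathcal G$-measurable, so the two limits are independent. The Cramér–Wold device and (14) complete the proof. □

### Proof of Theorem 3

*Step I.* We show that

$$\max_j\sup_\theta|\partial Q_n(\theta,0)/\partial\zeta_j|\prec\sqrt n. \tag{16}$$

We have $n-Q_n=\min_{\xi,\xi'}|\mathbf 1-F\xi-X\xi'|^2$. Let $F_j$ and $X_j$ be the derivatives of $F$ and $X$ in $\zeta_j$ at zero, and put $z=\mathbf 1-F\xi$. At the minimizing $\xi$,

$$\tfrac12\,\partial Q_n/\partial\zeta_j=z^{\mathrm T}NF_j\xi+z^{\mathrm T}NX_jRX^{\mathrm T}z. \tag{17}$$

By (12), this $\xi$ is bounded with high probability. It therefore suffices to bound (17) for deterministic $\xi$ in a compact set.

Row $i$ of $F_j$ is odd in $Z_i$, and row $i$ of $X_j$ is even. Given $\mathcal G$, the first term of (17) is thus linear in $s$, with coefficient norm $O_\prec(\sqrt n)$. The second equals

$$\sum_{a,i,b}s_as_is_b\,z_aN_{ai}^0\Xi_{ib}z_b,\qquad \Xi=X_j^0RX^{0\mathrm T},\quad\|\Xi\|\prec1.$$

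The squares of its coefficients sum to $O_\prec(n)$.

Coinciding indices give linear terms. Those with $a=i$ or $i=b$ have coefficient vectors obtained by applying a matrix of norm $O_\prec(1)$ to a vector with entries $O_\prec(1)$. Those with $a=b$ have coefficients $\sum_az_a^2N_{ai}^0\Xi_{ia}\prec1$, and the terms with $a=i=b$ also have coefficients $O_\prec(1)$. The conditional $L_2$ norm is therefore $O_\prec(\sqrt n)$, and (F1) proves (16).

By (16) and continuity, with probability tending to one all these derivatives are smaller than $n\lambda_n$ in absolute value near $(\widehat\theta,0)$. The SCAD penalty equals $\lambda_n|\zeta_j|$ near zero. Locally, setting $\zeta$ to zero cannot increase (3), and $\widehat\theta$ minimizes $Q_n(\cdot,0)$. This proves part 1.

*Step II.* As $t\downarrow0$,

$$b_t(\theta_0)=-t\,E[f\operatorname{tr}\{(ES)^{-1}S\}]+O(t^2).$$

Consequently

$$\nabla L_t(\theta_0)=-2t\Sigma_0^{-1}\delta+O(t^2),\qquad\nabla^2L_0(\theta_0)=2\Sigma_0^{-1}. \tag{18}$$

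Identification makes $\theta_0$ the unique minimizer of $L_0$, and (18) gives $\theta_t=\theta_0+t\delta+o(t)$. At $\gamma=0$, $\ell[y^2]=y^2$ and $K=0$, so $\Omega_1=4\Sigma_0^{-1}$ and $\Omega_2=0$. Theorem 2 yields the stated limit.

By Theorem 1, $Q_n$ is strictly convex on a fixed neighborhood of $\theta_0$ with probability tending to one. Any consistent local minimizer with $\check\zeta=0$ must then equal $(\widehat\theta,0)$. If $\delta\ne0$, the oracle property is therefore equivalent to $\sqrt n\,p/n\to0$. This proves part 2.

*Step III.* If $(\theta,0)$ is a local minimizer with $\theta$ interior, then $\nabla Q_n(\theta)=0$. When $\nabla L_\gamma(\theta_0)\ne0$, Theorem 1 excludes this on a fixed neighborhood of $\theta_0$. The last claim follows from (18). □

### Proof of Theorem 4

*Step I: expansion.* Let $v_i=1/N_{ii}$. This is $\mathcal G$-measurable, and $v_i-1/w_i\prec n^{-1/2}$. Since $\sum_jN_{ij}^2\le1$, the sign representation gives $(NF)_i\prec1$. All entries of $\Pi$ are therefore $O_\prec(n^{-1})$, and $1/(1-P_{ii})-v_i\prec n^{-1}$.

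Let $k$ be the matrix $(k_{ij})$ with zero diagonal. Let $\mathsf E$ have zero diagonal and off-diagonal entries $-v_iN_{ij}v_j$. Put $\Lambda=\operatorname{diag}(v)\Pi\operatorname{diag}(v)$. By (13),

$$\|k-\mathsf E-\Lambda\|\prec n^{-1}. \tag{19}$$

The first three derivatives of all three matrices have norm $O_\prec(1)$.

By (11), $n^{-1}F^{\mathrm T}Nv=Ef+O_\prec(n^{-1/2})$. Put $\xi=V^{-1}Ef$ and $\bar y=v-F\xi$. Then $F^{\mathrm T}N\bar y\prec\sqrt n$, so $\bar y^{\mathrm T}\Pi\bar y\prec1$. From (19) and $(N-\Pi)F=0$,

$$Q_n^c=\sum_iv_i-v^{\mathrm T}(N-\Pi)v+O_\prec(1)=\sum_iv_i-\bar y^{\mathrm T}N\bar y+O_\prec(1).$$

Separating the diagonal gives

$$Q_n^c=\sum_i\{2\xi^{\mathrm T}f_i-N_{ii}(\xi^{\mathrm T}f_i)^2\}-\sum_{i\ne j}\bar y_iN_{ij}\bar y_j+O_\prec(1). \tag{20}$$

*Step II: normality.* By (20), (F1) and (F4), $Q_n^c/n$ converges in $C^2$ to $(Ef)^{\mathrm T}V_\gamma^{-1}Ef$. This function is uniquely minimized at $\theta_0$, with Hessian $H_c$. Hence $\widehat\theta^c\to\theta_0$ and $\widehat H\to H_c$.

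Differentiate (20) at $\theta_0$ along $u$. There $\xi=0$ and $\dot\xi=V^{-1}Gu$. Put $z=F\dot\xi$, and let $\mathsf C$ have zero diagonal and off-diagonal entries $v_iN_{ij}z_j$. Fact (F4) bounds the derivative of the remainder by $O_\prec(n^{1/3})$, so

$$n^{-1/2}\dot Q_n^c=2n^{-1/2}\sum_iz_i+n^{-1/2}\mathbf 1^{\mathrm T}(\dot{\mathsf E}+\mathsf C+\mathsf C^{\mathrm T})\mathbf 1+o_p(1).$$

The second term is a quadratic form in $s$ with zero diagonal. Since $\bar y_i-y_i^c\prec n^{-1/2}$, Lemma 3(c) remains true with $\bar y$ on the left and $K[y^c]$ on the right. The argument following (15) now gives

$$4n^{-1}|z|^2+2n^{-1}\|\dot{\mathsf E}+\mathsf C+\mathsf C^{\mathrm T}\|_F^2\to u^{\mathrm T}\Omega_cu \tag{21}$$

in probability, and $n^{-1/2}\dot Q_n^c\to\mathcal N(0,u^{\mathrm T}\Omega_cu)$. Taylor's formula gives the limit of $\widehat\theta^c$. When $\gamma=0$, we have $K=0$ and $V_\gamma=V_0$, so the variance is $\Sigma_0$.

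*Step III: the variance estimator.* Let $W$ be the entrywise product of $P$ and $k$. The operator norm of an entrywise product is at most the product of the norms. Hence $\widehat\Omega$, as a function of $\theta$, has derivative $O_\prec(1)$, and it suffices to evaluate it at $\theta_0$. With $r=\dot k\mathbf 1$,

$$n\,u^{\mathrm T}\widehat\Omega u=4|r|^2+4r^{\mathrm T}Wr-2\|\dot k\|_F^2. \tag{22}$$

By (19) and (F4), $\|\dot k-\dot{\mathsf E}-\dot\Lambda\|\prec n^{-2/3}$. The matrix $\dot\Lambda$ has bounded rank, so $\|\dot k\|_F^2=\|\dot{\mathsf E}\|_F^2+o_p(n)$.

Next, $\Lambda\mathbf 1=\operatorname{diag}(v)NF\widehat\xi$ with $\widehat\xi=(F^{\mathrm T}NF)^{-1}F^{\mathrm T}Nv$. We have $\widehat\xi-\xi\prec n^{-1/2}$, and the derivative of this difference is $O_\prec(n^{-1/3})$. It follows that

$$|r-z-\omega|\prec n^{1/6},\qquad\omega=(\dot{\mathsf E}+\mathsf C)\mathbf 1=\operatorname{diag}(s)\,\mathsf Ms,$$

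where $\mathsf M$ is $\mathcal G$-measurable, has zero diagonal and has norm $O_\prec(1)$. By (F1), $z^{\mathrm T}\omega\prec\sqrt n$ and $|\omega|^2=\|\mathsf M\|_F^2+O_\prec(\sqrt n)$. Thus

$$|r|^2=|z|^2+\|\dot{\mathsf E}+\mathsf C\|_F^2+o_p(n).$$

Finally, let $W^0$ have zero diagonal and off-diagonal entries $v_iN_{ij}^2v_j$. It is $\mathcal G$-measurable, its entries are $O_\prec(n^{-1})$, and $\|W-W^0\|\prec n^{-1/2}$. Each coordinate of $W^0\omega$ is a quadratic form in $s$ with zero diagonal and Frobenius norm $O_\prec(n^{-1/2})$. Hence $|W^0\omega|\prec1$, and

$$r^{\mathrm T}Wr=z^{\mathrm T}W^0z+o_p(n)=\langle\mathsf C,\mathsf C^{\mathrm T}\rangle+o_p(n).$$

Since $\dot{\mathsf E}$ is symmetric,

$$4\|\dot{\mathsf E}+\mathsf C\|_F^2+4\langle\mathsf C,\mathsf C^{\mathrm T}\rangle-2\|\dot{\mathsf E}\|_F^2=2\|\dot{\mathsf E}+\mathsf C+\mathsf C^{\mathrm T}\|_F^2 .$$

Equations (21) and (22) give $u^{\mathrm T}\widehat\Omega u\to u^{\mathrm T}\Omega_cu$ for every $u$. □
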